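# The Power of Posterior Features and the Price of Distribution-Free Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much gradient descent loses by not knowing the input distribution when the target is drawn from a prior. For every prior we construct one differentiable model that, on every input distribution, matches every large-batch SGD method of a given size designed for that distribution, on all but a $\delta$ fraction of targets. If the competitor takes $T$ steps with $p$ parameters, our model takes $T+1$ steps with a number of parameters nearly linear in $pd/\delta^2$. Here $d$ is the dual VC dimension, which is at most the bit length of an input. The learner uses only random features, which it redraws at each step from a posterior over targets. For worst-case targets, no comparison of this kind is possible (Feldman, 2017). We also prove that a nearly linear dependence on $d$ is necessary, and that under a standard cryptographic assumption the learner cannot always be made computationally efficient.

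## 1 Introduction

Most guarantees for gradient descent assume a particular input distribution, and the architecture and initialization are chosen to suit it. Such an assumption does two jobs. It excludes the distributions on which learning is hard, and it tells the designer which of the remaining distributions will occur. Parities show that the first job is essential. This paper is about the second.

Karchmer and Malach (2025) proposed studying distribution-free gradient descent on average over a prior $\mu$ on targets, using features sampled from $\mu$. They argue that forgoing distributional assumptions is costly. Their setting suggests a direct way to measure the cost:

> Given only the prior, can one gradient method do as well on each input distribution as a method built for that distribution?

**The answer, in brief.** It can, and with one additional gradient step. The competitor's model, initialization and step size may depend arbitrarily on the input distribution $\rho$. Ours depend only on $\mu$, the competitor's budget and the desired accuracy. We do not assume that the class is learnable under all distributions. For example, a single model for random parities succeeds under every distribution on which some competitor succeeds.

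**Why this is not automatic.** For a learner that sees examples, the posterior is the prior restricted to the consistent targets, so $\rho$ plays no role. A large-batch gradient instead reveals approximate values of $\mathbb E_{x\sim\rho}[q(x)f(x)]$, which cannot be interpreted without information about $\rho$. The obstacle is real. Feldman (2017) gave classes that need $O(1)$ statistical queries when $\rho$ is known and have unbounded complexity when it is not. In his hard instances $\rho$ depends on the target. We show that an exponential gap can remain when the two are independent, and that the dual VC dimension controls it.

**The main theorem, more precisely.** Let the competitor use $T$ steps, $p$ parameters and gradient precision $c$. For every $\rho$, with probability $1-\delta$ over $f\sim\mu$, our loss exceeds the competitor's by at most $\epsilon$. We use $T+1$ steps. Up to factors polynomial in $T/(c\epsilon)$ and $\log(pd/\delta)$:

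- the number of parameters is $pd/\delta^2$;
- the precision is $1/d$ and the batch size is $d^2$, so both depend only polylogarithmically on $p$.

As in Karchmer and Malach's setting, a model is any almost-everywhere differentiable parametric function. Ours is purpose-built, and we do not bound the time needed to evaluate it.

**Techniques and further results.** The proof rests on three facts.

- Correlations with features drawn from the current posterior suffice to answer any competitor's next round of queries.
- Further draws from the posterior can serve as practice targets. They let the learner find a surrogate for $\rho$ that is accurate enough for Bayes' rule.
- A stable randomized rounding prevents adversarial gradient errors from biasing the posterior.

When the target and $\rho$ are correlated, we bound the overhead by an exponential in their mutual information. We also prove two separations that mark the limits of the theorem.

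## 2 Related Work

Our starting point is the Random Feature lemma of Karchmer and Malach (2025), whose weak predictors are samples from the prior. Their main claim is that distribution-free learnability yields a small, fixed random feature representation. Feldman, Kamath and Srebro (2026) posed related questions about dimension complexity, which were answered negatively by Patel (2026), Barzilai (2026), and Chen, Liang and Wang (2026). The last paper also reports counterexamples, due to Mausberg, to Karchmer and Malach's bound in terms of SQ dimension. We do not use that bound. These works compare gradient descent with fixed features, whereas we compare it with better-informed gradient descent.

The closest work is Feldman (2017). Besides the separation above, it gives a universal statistical query (SQ) algorithm based on multiplicative weights. That algorithm competes with learners that face the same uncertainty as it does, and it does not preserve the number of rounds. For a known distribution, SQ learning is characterized by Blum et al. (1994) and Feldman (2012), among others. We know of no earlier general simulation of distribution-specific SQ learners by a learner that is not given the distribution.

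For sample complexity, competing with the best learner on each marginal is called *smart* learning (Darnstädt and Simon, 2011; see also Dughmi and Pour, 2026). Our result can be read as a smart learner for statistical queries and gradients.

We borrow several tools. The greedy argument of Lemma A.1 is familiar from weak regularity (Frieze and Kannan, 1999) and from Feldman (2012). Lemma A.2 is the exponential mechanism (McSherry and Talwar, 2007), with shared randomness as in replicable learning (Impagliazzo et al., 2022). Applying it to small synthetic datasets follows Blum, Ligett and Roth (2008). Our use of VC dimension under a product distribution is in the spirit of Kremer, Nisan and Ron (1999).

## 3 Technical Overview and Theorem Statements

Let $X$ be finite, let $\mathcal F\subseteq\{\pm1\}^X$, and let $\mu$ be a prior on $\mathcal F$. For a distribution $\rho$ on $X$, write
$$\langle u,v\rangle_\rho=\mathbb E_{x\sim\rho}[u(x)v(x)],\qquad \mathcal L_{f,\rho}(h)=\tfrac12\|h-f\|_\rho^2 .$$
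Hypotheses take values in $[-1,1]$, so losses lie in $[0,2]$. The letter $C$ denotes a sufficiently large absolute constant.

The *dual VC dimension* $d$ is the largest number of concepts on which the points of $X$ realize every sign pattern. It is at most $\log_2|X|$. If it is $0$, we set $d=1$.

### 3.1 Learning Paradigms

**Mini-batch SGD.** We follow Abbe et al. (2021). A $\mathrm{bSGD}(T,c,b,p)$ method consists of a model with $p$ parameters, a random initialization and a step size. Each of its $T$ steps draws $b$ fresh examples $(x,f(x))$, clips the entries of their squared-loss gradients to $[-1,1]$, and averages them. The update uses any vector in $c\mathbb Z^p$ within $\ell_\infty$ distance $3c/4$ of this average. We take $1/c$ to be an integer.

**Statistical queries in rounds.** An $\mathrm{SQ}(T,k,\tau)$ method has $T$ rounds. In each it submits at most $k$ queries $\phi:X\times\{\pm1\}\to[-1,1]$. An answer is *valid* if it is within $\tau$ of $\mathbb E_\rho\,\phi(x,f(x))$. The method is *Boolean* if every query has the form $q(x)$ or $yq(x)$ with $q:X\to\{\pm1\}$.

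**Error.** In both paradigms, $\mathrm{err}(A,f,\rho)=\mathbb E\sup\mathcal L_{f,\rho}(h)$, where $h$ is the output. The expectation is over the coins and batches, and the supremum is over all valid roundings or answers. Thus the adversary sees all the randomness.

For an SQ method, call a setting of its coins *steady* for $(f,\rho)$ if all valid answer sequences lead to the same queries. Define $\mathrm{err}^*$ like $\mathrm{err}$, but charge the maximum loss $2$ whenever the coins are not steady. Then $\mathrm{err}\le\mathrm{err}^*$.

### 3.2 Main Theorem Statement

Throughout this subsection, $\epsilon,\delta\in(0,1/10]$ and $bc^2\ge C\log(Tp/\epsilon)$. This is the large-batch regime of Karchmer and Malach.

**Theorem 3.1 (Main theorem).** *Let $\Lambda=\frac{T}{c\epsilon}\log\frac{pd}{\delta}$. For every prior $\mu$ there is a $\mathrm{bSGD}(T+1,c',b',p')$ method $U$ with*
$$p'\le \frac{pd}{\delta^2}\,\mathrm{poly}(\Lambda),\qquad \frac1{c'}\le d\,\mathrm{poly}(\Lambda),\qquad b'\le d^2\,\mathrm{poly}(\Lambda),$$
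*such that for every $\rho$ and every $\mathrm{bSGD}(T,c,b,p)$ method $A$,*
$$\Pr_{f\sim\mu}\big[\mathrm{err}(U,f,\rho)\le \mathrm{err}(A,f,\rho)+\epsilon\big]\ge1-\delta .$$
*There is also a method $U_0$ with only $T$ steps, and the same other bounds, such that for every $\rho$ and every such $A$,*
$$\mathbb E_{f\sim\mu}\,\mathrm{err}(U_0,f,\rho)\le\mathbb E_{f\sim\mu}\,\mathrm{err}(A,f,\rho)+\epsilon .$$

If the class can be learned under each distribution separately, the dependence on $d$ disappears.

**Corollary 3.2.** *Suppose that for each $\rho$, some $\mathrm{bSGD}(T,c,b,p)$ method has error at most $1/10$ on every $f\in\mathcal F$. Then for every $\mu$ there is one bSGD method with $T+1$ steps and $p',b',1/c'\le\mathrm{poly}(Tp/(c\epsilon\delta))$ that, for every $\rho$, has error at most $1/10+\epsilon$ with probability at least $1-\delta$ over $f\sim\mu$.*

The target and the input distribution need not be independent.

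**Corollary 3.3.** *Let $(f,\rho)$ have a joint distribution with $f\sim\mu$ and mutual information at most $I$ nats. Take $U$ with $\delta=e^{-(I+1)/\epsilon}$. For every family $(A_\rho)$ of $\mathrm{bSGD}(T,c,b,p)$ methods,*
$$\mathbb E\,\mathrm{err}(U,f,\rho)\le\mathbb E\,\mathrm{err}(A_\rho,f,\rho)+3\epsilon .$$

**A note on quantifiers.** The exceptional targets in Theorem 3.1 may depend on $\rho$ and $A$, and they cannot be eliminated cheaply. Consider the $q^2$ non-vertical lines in $\mathbb F_q^2$, for which $d\le2$. Feldman (2017) shows that, at constant error, they are learnable under each known $\rho$ with $O(1)$ queries of constant tolerance. Learning all lines under all distributions requires $q^{\Omega(1)}$ queries or inverse tolerance. Taking $\mu$ uniform and $\delta=1/(2q^2)$ shows that the SQ form of our theorem (Theorem 4.1) must have cost $\delta^{-\Omega(1)}$.

### 3.3 Technical Tools

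We move between the two paradigms without changing the number of rounds. The first lemma is Theorem 1c of Abbe et al. (2021), with rounds counted. The second adapts their Theorem 1d. Both are proved in Appendix B.

**Lemma 3.4.** *If $bc^2\ge C\log(Tp/\epsilon)$, then for each $\mathrm{bSGD}(T,c,b,p)$ method $A$ there is an $\mathrm{SQ}(T,p,c/8)$ method $A'$ with $\mathrm{err}(A',f,\rho)\le\mathrm{err}(A,f,\rho)+\epsilon$ for all $f,\rho$.*

**Lemma 3.5.** *For each Boolean $\mathrm{SQ}(T,k,\tau)$ method $U$ with $\tau\le1$, there is a $\mathrm{bSGD}(T,c,b,p)$ method $B$ with $\mathrm{err}(B,f,\rho)\le\mathrm{err}^*(U,f,\rho)+\epsilon$ for all $f,\rho$. One may take $1/c=\lceil6/\tau\rceil$, $p=2T(k+1)+1$, and any $b\ge Cc^{-2}\log(Tk/\epsilon)$.*

We also use three standard results.

- **Sauer's lemma** (Sauer, 1972). The points of $X$ realize at most $(N+1)^d$ sign patterns on any $N$ concepts.
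- **The net theorem** (Blumer et al., 1989). Suppose a set system has at most $\Pi$ traces on any $2s$ elements, and $s\ge8/\beta$. Except with probability $2\Pi\,2^{-\beta s/2}$, a sample of $s$ independent draws meets every set of measure greater than $\beta$.
- **Unique disjointness** (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). Two players holding $S,S'\subseteq[n]$ need $\Omega(n)$ bits of public-coin communication to distinguish $|S\cap S'|=0$ from $|S\cap S'|=1$ with error at most $1/3$.

### 3.4 Separations Between Known and Unknown Distributions

The factor $d$ is necessary up to a logarithm, even against a competitor with one round.

**Theorem 3.6.** *Let $n$ be large and $5\log_2n\le\ell\le n$. There are a class with $d=\Theta(n)$, a prior $\mu$ and a family $\mathcal P$ of distributions with the following properties.*

1. *For each $\rho\in\mathcal P$, some $\mathrm{SQ}(1,2\ell,1/(8\ell))$ method has error $0$ on every target.*
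2. *Any single SQ method $U$ with tolerance at least $2^{-\ell/4}$ and $\mathbb E_{f\sim\mu}\mathrm{err}(U,f,\rho)\le1/10$ for all $\rho\in\mathcal P$ makes $\Omega(n/\ell)$ queries in total, however many rounds it uses.*

With $\ell=\Theta(\log n)$, the gap is $O(\log d)$ against $\Omega(d/\log d)$ queries, at any fixed inverse-polynomial tolerance.

Running time cannot be preserved at all.

**Proposition 3.7.** *Under the decisional Diffie–Hellman assumption, there are an efficiently samplable prior over efficiently computable targets, and efficiently samplable distributions $\rho_\kappa$, with the following properties. Given $\kappa$, a polynomial-time one-round SQ method has error $0$. Without $\kappa$, every polynomial-time learner has loss at least $1/4-o(1)$ on average over $\kappa$ and the target, even from labeled examples.*

Both separations are proved in Appendix C.

## 4 Modular Proof of Theorem 3.1

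The main theorem follows from its SQ counterpart.

**Theorem 4.1.** *Let $T,k\ge1$, $\tau\in(0,1]$, $\epsilon,\delta\in(0,1/10]$ and $\Lambda=\frac{T}{\tau\epsilon}\log\frac{kd}{\delta}$. For every $\mu$ there are Boolean methods $U\in\mathrm{SQ}(T+1,k',\tau')$ and $U_0\in\mathrm{SQ}(T,k',\tau')$, with $k'\le kd\,\delta^{-2}\mathrm{poly}(\Lambda)$ and $1/\tau'\le d\,\mathrm{poly}(\Lambda)$, such that for every $\rho$ and every $\mathrm{SQ}(T,k,\tau)$ method $A$,*
$$\Pr_{f\sim\mu}\big[\mathrm{err}^*(U,f,\rho)\le\mathrm{err}(A,f,\rho)+\epsilon\big]\ge1-\delta,$$
$$\mathbb E_{f\sim\mu}\,\mathrm{err}^*(U_0,f,\rho)\le\mathbb E_{f\sim\mu}\,\mathrm{err}(A,f,\rho)+\epsilon .$$
*The output of $U$ is a convex combination of $O(T/(\epsilon^2\delta))$ concepts.*

*Proof of Theorem 3.1.* Take the methods of Theorem 4.1 with $k=p$ and $\tau=c/8$, and implement them by Lemma 3.5. They depend on neither $\rho$ nor $A$. Given a competitor $A$, replace it by the SQ method of Lemma 3.4. Apply each of the three results with $\epsilon/3$. Both lemmas hold for each pair $(f,\rho)$, so the errors add. ∎

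*Proof of Corollary 3.2.* It suffices to show $d=O(Tp/c^2)$, which follows by the argument of Blum et al. (1994). Take $d$ concepts on which all patterns occur, and let $\rho$ make the patterns equally likely. These concepts are orthonormal. Lemma 3.4 gives an $\mathrm{SQ}(T,p,c/8)$ method with error at most $1/5$ on each.

Fix its coins and answer as though the labels were independent fair signs. By Bessel's inequality, this run is valid for all but $64Tp/c^2$ of the concepts, and its output has average correlation at most $d^{-1/2}$ with the $d$ concepts. Since $\mathcal L_{f,\rho}(h)\ge\frac12-\langle f,h\rangle_\rho$,
$$\tfrac15\ge\tfrac12-d^{-1/2}-128\,Tp/(c^2d).\qquad∎$$

*Proof of Corollary 3.3.* The event $\mathrm{err}(U,f,\rho)>\mathrm{err}(A_\rho,f,\rho)+\epsilon$ has probability at most $\delta$ under the product of the marginals. Let $\pi$ be its probability under the joint law. Data processing for relative entropy gives $I\ge\pi\ln(1/\delta)-\ln2$. Hence $\pi\le\epsilon$, and the event contributes at most $2\epsilon$ to the expected error. ∎

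## 5 Outline of Proof of Theorem 4.1

The full proof is in Appendix A.

- **Step 1 (A.1).** Any query can be replaced, for most targets, by a short combination of features drawn from the target's own distribution. Also, the convex hull of such features competes with any fixed hypothesis.
- **Step 2 (A.2).** In each round the learner measures the correlations of its features with the labels and with practice targets. It rounds the second set of measurements to a surrogate distribution, rounds the first to a summary, and applies Bayes' rule.
- **Step 3 (A.3).** We define an ideal run in which the learner's posterior is exact. With high probability, every real run coincides with it.
- **Step 4 (A.4).** Someone who knows $\rho$ can simulate any competitor from the record of the ideal run, without access to $f$. Given that record, the competitor's output is a fixed hypothesis, so Step 1 applies.

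The learner never performs the simulation in Step 4. This is why one learner matches all competitors.

## 6 Conclusion

For most targets under a known prior, knowledge of the input distribution saves at most one gradient step. Up to the factors stated in Theorem 3.1, it saves a factor of the dual VC dimension in model size, and a saving of nearly this order can occur.

**Implications.** Distributional assumptions remain valuable when they exclude hard distributions, when the distribution carries information about the target, and when they save computation. It is open whether $pd$ can be improved to $p+d$, and which priors admit an efficient version of our learner or one with a standard architecture.

## Appendix A: Proof of Theorem 4.1

### A.1 Three lemmas

For $\theta\in(0,1]$, a *$\theta$-combination* of $g_1,\dots,g_m$ is a sum of at most $\theta^{-2}$ terms of the form $\pm\theta g_i$. There are at most $(2m+1)^{1/\theta^2}$ of them, and the coefficients of each have $\ell_1$ norm at most $1/\theta$.

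**Lemma A.1 (Features answer queries).** *Fix $\rho$, $\theta$ and a function $q$ with $\|q\|_\rho\le1$.*

*(a) For any $g_1,\dots,g_m\in\mathcal F$, some $\theta$-combination $u$ has $|\langle q-u,g_i\rangle_\rho|\le\theta$ for all $i$.*

*(b) Let $f,g_1,\dots,g_m$ be independent draws from a distribution $\nu$ on $\mathcal F$. There is a $\theta$-combination $u$ of the $g_i$, chosen without reference to $f$, such that $\Pr[|\langle q-u,f\rangle_\rho|>\theta]\le1/(\theta^2m)$.*

*Proof.* Start from $u=0$. If $|\langle q-u,g\rangle_\rho|>\theta$ for a concept $g$, then adding $\theta g$ to $u$ with the appropriate sign lowers $\|q-u\|_\rho^2$ by more than $\theta^2$. So at most $\theta^{-2}$ such updates can occur. For (a), update until no update is available.

For (b), scan $g_1,\dots,g_m$ once, updating when possible. Let $u_j$ be the value just before $g_j$ is examined. Both $g_j$ and $f$ are independent of $u_j$. Hence $\sum_j\Pr[|\langle q-u_j,f\rangle_\rho|>\theta]$ equals the expected number of updates, which is at most $\theta^{-2}$. Choose the $j$ with the smallest term. ∎

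**Lemma A.2 (Stable selection).** *Let $V$ be a list of at most $e^H$ vectors, and let $a>0$ and $\beta,\eta\in(0,1)$. There is a randomized map $\mathrm{Sel}$ from vectors to entries of $V$, giving every entry positive probability, such that for each $v$:*

*(a) with probability at least $1-\beta$, $\ \|\mathrm{Sel}(v)-v\|_\infty\le a+\min_{z\in V}\|z-v\|_\infty$;*

*(b) with probability at least $1-\eta$, the coins are such that $\mathrm{Sel}(v')=\mathrm{Sel}(v)$ for all $v'$ with*
$$\|v'-v\|_\infty\le\Delta:=\frac{\eta a}{2(H+\ln(1/\beta))}.$$

We call $a$ the *accuracy* and $\Delta$ the *stability radius*. In case (b) the selection is *stable at $v$*.

*Proof.* Put $\lambda=(H+\ln(1/\beta))/a$, $w_z=e^{-\lambda\|z-v\|_\infty}$ and $W=\sum_zw_z$. The coins are independent standard exponential variables $\xi_z$, and $\mathrm{Sel}$ returns the minimizer of $\xi_z/w_z$. Entry $z$ wins with probability $w_z/W$. The entries violating (a) therefore have total probability at most $e^He^{-\lambda a}=\beta$.

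Moving $v$ by at most $\Delta$ changes each weight by a factor of at most $e^{\eta/2}$. So a winner that leads by a factor greater than $e^\eta$ remains the winner. Entry $z$ does this with probability
$$\frac{w_z}{w_z+e^\eta(W-w_z)}\ge e^{-\eta}\frac{w_z}{W}.$$
Summing over $z$ gives at least $e^{-\eta}\ge1-\eta$. ∎

**Lemma A.3 (Features match a fixed hypothesis).** *Fix $\rho$, $h$ and $\gamma\in(0,1]$. If $f,g_1,\dots,g_m$ are independent draws from $\nu$, then*
$$\Pr\Big[\min_{\psi\in\mathrm{conv}(g_1,\dots,g_m)}\mathcal L_{f,\rho}(\psi)>\mathcal L_{f,\rho}(h)+\gamma\Big]\le\frac3{\gamma m}.$$

*Proof.* Given concepts $f_0,\dots,f_m$, call $i$ bad if the displayed event holds with $f_i$ as the target and the others as features. Suppose $N\ge2$ indices are bad. Let $\bar f$ be the mean of their concepts. Let $D$ and $E$ be the averages of $\mathcal L_{f_i,\rho}(\bar f)$ and $\mathcal L_{f_i,\rho}(h)$ over the bad indices. The mean minimizes average squared distance, so $D\le\min\{E,1/2\}$.

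Let $\bar f_{-i}$ be the mean over the other bad indices. Then $f_i-\bar f_{-i}=\frac N{N-1}(f_i-\bar f)$, so
$$E+\gamma<\Big(\frac N{N-1}\Big)^2D\le E+\frac3{2(N-1)}.$$
Thus $N\le3/\gamma$ in all cases. Exchangeability of the $m+1$ draws gives the bound. ∎

### A.2 The learner

Set
$$\eta=\frac{\epsilon}{48T},\qquad\beta=\eta\delta,\qquad\alpha=\frac{\tau^2\epsilon}{12},\qquad m=\Big\lceil\frac{k}{\alpha\beta}\Big\rceil,\qquad L=C\ln(md),$$
$$a=\frac{\eta\alpha^3}{3L},\qquad r=\Big\lceil\frac L{a^2}\Big\rceil,\qquad s=\Big\lceil\frac{rdL}\beta\Big\rceil,\qquad\tau'=\frac{\eta a}{rdL}.$$
Then $\tau'\le a\le\alpha/2$. Since $s\le(mdL)^{O(1)}$, a large enough $C$ ensures
$$\ln(4ms)\le L/10.\tag{1}$$
Note also that $2/\beta$, $2m+1$ and $2s+m+1$ are all at most $4ms$.

Start with $\nu_0=\mu$. Round $t=1,\dots,T$ proceeds as follows.

1. **Sample.** Draw *features* $g_1,\dots,g_m$ and *practice targets* $g'_1,\dots,g'_s$ independently from $\nu_{t-1}$. For any distribution $\sigma$ on $X$, write
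$$v_\sigma(f)=(\langle f,g_i\rangle_\sigma)_{i\le m},\qquad G(\sigma)=(v_\sigma(g'_j))_{j\le s}.$$
2. **Query.** Ask all queries $g_i(x)g'_j(x)$ and $yg_i(x)$ with tolerance $\tau'$. The answers $\tilde G$ and $\tilde v$ approximate $G(\rho)$ and $v_\rho(f)$.
3. **Select a surrogate.** For each sign pattern realized on the $m+s$ sampled concepts, keep the first point of $X$ that realizes it. The candidates are the empirical distributions of $r$-tuples of kept points. Apply Lemma A.2 to their matrices $G(\cdot)$, with input $\tilde G$ and accuracy $a$. Call the selected distribution $\sigma$.
4. **Select a summary.** The candidates are the vectors $v_\sigma(u)$, where $u$ is an $\alpha$-combination of the features. Apply Lemma A.2 with input $\tilde v$ and accuracy $\alpha$. Call the selected entry $z$.
5. **Update.** For $f'\in\mathcal F$, set
$$\nu_t(f')\propto\nu_{t-1}(f')\cdot\Pr[\text{the selection in step 4 returns $z$ on input }v_\sigma(f')],$$
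where the probability is over fresh coins. It is positive, so $\nu_t$ is always defined.

By Sauer's lemma and (1), step 3 has $H\le rdL/10$, so its stability radius is at least $\tau'$. Step 4 has $H\le L/(10\alpha^2)$, so its stability radius is at least $\eta\alpha^3/L=3a$.

The method $U_0$ outputs the mean of $\nu_T$.

The method $U$ uses one more round. It draws $m_0=\lceil12/(\epsilon\beta)\rceil$ features from $\nu_T$ and asks all queries $yg_i(x)$ and $g_i(x)g_j(x)$. The answers estimate the loss of every convex combination to within $3\tau'/2$. It outputs a combination with the least estimated loss, which is within $3\tau'$ of the best.

All queries are Boolean. Since $m_0\le\min\{m,s\}$, each round has at most $k'=m(s+1)$ queries. The resource bounds follow from the parameter choices.

### A.3 The ideal run

Fix $\rho$. The *ideal run* on a target $f$ uses the learner's coins, but gives step 3 the input $G(\rho)$ and step 4 the input $v_\sigma(f)$. Its *record* $R_t$ lists the sampled concepts, surrogates and summaries of the first $t$ rounds. The record determines $\nu_t$. It does not include the selection coins.

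**Lemma A.4.** *In the ideal run with $f\sim\mu$, the conditional law of $f$ given $R_t$ is $\nu_t$. In each round, except with probability $4\beta$,*
$$\|v_\sigma(f)-v_\rho(f)\|_\infty\le2a\quad\text{and}\quad\|z-v_\rho(f)\|_\infty\le3\alpha.\tag{2}$$

*Proof.* Given $R_{t-1}$, the sampled concepts and $\sigma$ depend only on $\rho$ and fresh coins, so they are independent of $f$. The summary is then drawn with exactly the likelihood used in step 5. Bayes' rule and induction prove the first claim.

Now condition on $R_{t-1}$ and the features. For the empirical distribution $\sigma'$ of any $r$-tuple in $X$, define
$$\mathrm{Bad}(\sigma')=\{f'\in\mathcal F:\|v_{\sigma'}(f')-v_\rho(f')\|_\infty>2a\}.$$
The trace of this set on $2s$ given concepts is determined by the patterns of the $r$ points on those concepts and on the features. So there are at most $(2s+m+1)^{dr}\le e^{rdL/10}$ traces. By the net theorem and (1), except with probability
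$$2e^{rdL/10}\,2^{-rdL/2}\le\beta,$$
every set $\mathrm{Bad}(\sigma')$ of $\nu_{t-1}$-measure greater than $\beta$ contains a practice target.

By Hoeffding's inequality, $r$ independent points from $\rho$ approximate every entry of $G(\rho)$ to within $a$, except with probability $2ms\,e^{-ra^2/2}<1$. Replacing each point by the kept point with the same pattern leaves the matrix unchanged. So some candidate in step 3 is within $a$ of $G(\rho)$. Except with probability $\beta$, the selected $\sigma$ is within $2a$, which means that $\mathrm{Bad}(\sigma)$ contains no practice target.

On these two events, $\nu_{t-1}(\mathrm{Bad}(\sigma))\le\beta$. Given the sampled concepts and $\sigma$, the target still has law $\nu_{t-1}$. Hence the first inequality in (2) fails with probability at most $3\beta$.

Finally, apply Lemma A.1(a) with the distribution $\sigma$, $q=f$ and $\theta=\alpha$. Some candidate in step 4 is within $\alpha$ of $v_\sigma(f)$, so $z$ is within $2\alpha$ of it except with probability $\beta$. The second inequality follows because $2\alpha+2a\le3\alpha$. ∎

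Let $\mathsf{Stable}$ be the event that all $2T$ selections of the ideal run are stable at their inputs. Each selection uses fresh coins. So for every fixed $f$, this event fails with probability at most $2T\eta$.

**Lemma A.5.** *Suppose $\mathsf{Stable}$ holds and (2) holds in every round of the ideal run. Then every real run with the same coins and valid answers has the same record as the ideal run. In particular, the coins are steady for both $U_0$ and $U$.*

*Proof.* Suppose the records agree before round $t$. Then the two runs sample the same concepts. Since $\|\tilde G-G(\rho)\|_\infty\le\tau'$, they select the same $\sigma$. Since
$$\|\tilde v-v_\sigma(f)\|_\infty\le\tau'+2a\le3a,$$
they select the same $z$. The queries of each round, including the extra round of $U$, depend only on the preceding record and the coins. ∎

### A.4 Simulating the competitor

Fix an $\mathrm{SQ}(T,k,\tau)$ method $A$. Let its coins $\omega$ be independent of $f$ and of the learner's coins.

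**Lemma A.6.** *There is a hypothesis $\hat h$, determined by $(\rho,\omega,R_T)$, with the following property. Except on an event $\mathsf{Fail}$ of probability at most $5T\beta$ over $f\sim\mu$ and all coins, (2) holds in every round, and $\hat h$ is the output of $A$ with coins $\omega$ on answers that are valid for $(f,\rho)$.*

*Proof.* We construct the answers in round $t$ from $(\rho,\omega,R_t)$. By induction, the queries of round $t$ are determined by $(\rho,\omega,R_{t-1})$. Conditional on these data, $f$ and the features of round $t$ are independent draws from $\nu_{t-1}$.

Write a query as $\phi(x,y)=q_0(x)+yq(x)$, where $|q|\le1$. Its true value is $\mathbb E_\rho q_0+\langle q,f\rangle_\rho$. Let $u=\sum_iw_ig_i$ be the combination given by Lemma A.1(b) with $\theta=\tau/2$. Answer the query with
$$\mathbb E_\rho q_0+\sum_iw_iz_i .$$
Except with probability $4k/(\tau^2m)\le\beta$, all $k$ queries satisfy $|\langle q-u,f\rangle_\rho|\le\tau/2$. If (2) also holds, each answer has error at most
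$$\frac\tau2+\frac2\tau\cdot3\alpha\le\tau .$$
Take a union bound over the rounds, and let $\hat h$ be the resulting output. If $A$ is undefined on some invalid answers, extend it arbitrarily. ∎

*Proof of Theorem 4.1.* Given $(\omega,R_T)$, the hypothesis $\hat h$ is fixed and $f$ has law $\nu_T$.

**The method $U_0$.** Let $\psi$ be the mean of $\nu_T$ in the ideal run. It minimizes the conditional expected squared loss at every point, so
$$\mathbb E\,\mathcal L_{f,\rho}(\psi)\le\mathbb E\,\mathcal L_{f,\rho}(\hat h)\le\mathbb E_f\,\mathrm{err}(A,f,\rho)+10T\beta .$$
By Lemma A.5, $\mathbb E_f\,\mathrm{err}^*(U_0,f,\rho)$ exceeds the left side by at most $2(2T\eta+4T\beta)$. The total excess is at most $22T\eta<\epsilon$.

**The method $U$.** Draw the final $m_0$ features from the ideal $\nu_T$, using the learner's coins. Apply Lemma A.3 conditionally on $(\omega,R_T)$, with $h=\hat h$ and $\gamma=\epsilon/4$. Its exceptional event has probability at most $\beta$. Let $\mathsf{Fail}'$ be the union of this event with $\mathsf{Fail}$. Then
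$$\Pr[\mathsf{Fail}']\le6T\beta=\epsilon\delta/8 .$$
By Markov's inequality, $\Pr[\mathsf{Fail}'\mid f]\le\epsilon/8$ for all $f$ outside a set of $\mu$-measure at most $\delta$. Fix such an $f$.

Suppose $\mathsf{Stable}$ holds and $\mathsf{Fail}'$ does not. By Lemma A.5 the coins are steady, and every valid run of $U$ has loss at most $\mathcal L_{f,\rho}(\hat h)+\epsilon/4+3\tau'$. By Lemma A.6, $\mathcal L_{f,\rho}(\hat h)$ is at most the worst loss of $A$ with coins $\omega$. Taking expectations over the coins, and using $3\tau'\le\epsilon/4$,
$$\mathrm{err}^*(U,f,\rho)\le\mathrm{err}(A,f,\rho)+\frac\epsilon4+\frac\epsilon4+2\Big(\frac\epsilon8+2T\eta\Big)\le\mathrm{err}(A,f,\rho)+\epsilon.\qquad∎$$

## Appendix B: Gradient Steps and Query Rounds

*Proof of Lemma 3.4.* At each step, query the $p$ coordinates of the clipped gradient and round the answers to the nearest multiples of $c$. The result is within $5c/8$ of the population value.

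Fix the initialization, and choose the worst of the finitely many trajectories that valid answers can produce. This choice is independent of the batches. By Hoeffding's inequality, with probability at least $1-\epsilon/2$, all batch averages along this trajectory are within $c/8$ of their means. The trajectory is then valid for $A$. The remaining event costs at most $\epsilon$. ∎

*Proof of Lemma 3.5.* We first show how one step measures both $\mathbb E[q]$ and $\mathbb E[yq]$ for $q:X\to\{\pm1\}$. Suppose the model's current output is identically $1/2$, and its partial derivatives in two parameters are $\frac23q(x)$ and $2q(x)$. The clipped loss derivatives are
$$D_1=\tfrac13(1-2y)\,q(x),\qquad D_2=-y\,q(x).$$
So $yq=-D_2$ and $q=3D_1-2D_2$. If the batch averages are within $c/4$ of their means, the rounded gradients determine both expectations to within $5c<\tau$.

Next, round the outputs of $U$ toward zero to multiples of $\epsilon/4$, which costs at most $\epsilon/2$. Only finitely many answers can be decoded from rounded gradients, and $X$ is finite. So the coins of $U$ select one of finitely many deterministic strategies. One parameter, initialized to $c$ times the index of this strategy, stores the choice.

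The other parameters start at zero and form $T$ blocks. Each block has two parameters for each query and two for the constant function $q\equiv1$. The step size is $1$, so all iterates lie in $c\mathbb Z^p$. On the open cube of side $c$ centered at a grid point $\bar w$, define the model as follows.

- If block $t$ is the first all-zero block of $\bar w$, decode answers from the earlier blocks and compute the strategy's queries for round $t$. The model is the affine function of block $t$ with value $1/2$ at $\bar w$ and the derivatives given above, truncated to $[-1,1]$.
- If no block is zero, the model is the strategy's output on the decoded answers.

Set the model to $0$ on cube boundaries and wherever the decoding is undefined. It is differentiable almost everywhere, including at every grid point. Parameters outside the active block have gradient $0$, whose only valid rounding is $0$.

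Fix steady coins. They determine one sequence of queries, independently of the batches. With probability at least $1-\epsilon/4$, all batch averages for this sequence are within $c/4$ of their means. By induction, step $t$ then stores valid answers in block $t$, whatever the roundings. The block becomes nonzero, because its decoded estimate of $\mathbb E[1]$ is within $5c<1$ of $1$. After $T$ steps the model equals the rounded output of a valid run. The exceptional batches cost at most $\epsilon/2$, and $\mathrm{err}^*$ already charges unsteady coins the maximum loss. ∎

## Appendix C: Proofs of the Separations

### C.1 Proof of Theorem 3.6

**The class.** Let $X=\{0,1\}^\ell\sqcup(\{0,1\}^n\times[\ell])$. For $u\in[n]$ and $v\in\{0,1\}^\ell$, define
$$f_{u,v}(w)=(-1)^{v\cdot w},\qquad f_{u,v}(x,i)=(-1)^{x_u+v_i}.$$
Let $\mu$ be uniform. All patterns occur on $f_{1,0},\dots,f_{n,0}$, and $\log_2|X|=O(n)$, so $d=\Theta(n)$.

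For matrices $P,Q\in\{0,1\}^{n\times\ell}$, subscripts denote rows and superscripts denote columns. The distribution $\rho_{P,Q}$ spreads mass $1/2$ uniformly on $\{0,1\}^\ell$. It puts mass $1/(4\ell)$ on each atom $(P^i,i)$ and each atom $(Q^i,i)$. Let $\mathcal P$ consist of those $\rho_{P,Q}$ for which the rows of $P\oplus Q$ are distinct. Uniform $P,Q$ have this property with probability at least $1-n^{-3}$.

**Known distribution.** For each atom, query $y$ times its indicator. The signs of the answers reveal $P_u\oplus v$ and $Q_u\oplus v$. Their sum identifies $u$, and then $v$ follows.

**Unknown distribution.** Suppose $U$ makes $K$ queries and satisfies the hypothesis of part 2. We may assume $K\le n$ and tolerance $\tau=2^{-\ell/4}$. For uniform $(u,v,P,Q)$ and large $n$, its expected error is at most $1/9$. We use $U$ to solve unique disjointness on sets $S,S'$.

Alice and Bob apply a public random permutation to $[n]$. They publicly draw the coins of $U$, a uniform $R\in\{0,1\}^{n\times\ell}$, and uniform $y,y'\in\{0,1\}^\ell$. Alice sets $P_j=R_j\oplus y$ for $j\in S$. Bob sets $Q_j=R_j\oplus y'$ for $j\in S'$. Each fills the remaining rows uniformly and independently.

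Suppose $S\cap S'=\{u\}$, and put $v=R_u$. Then $(u,v,P,Q)$ is uniform. Indeed, $u$ is uniform, the map $(R_u,y,y')\mapsto(v,P_u,Q_u)$ is a bijection, and every other row of $R$ is used by at most one player. Under $f_{u,v}$, the label bits of Alice's atoms are $y$ and those of Bob's atoms are $y'$.

The players run $U$. For each query $\phi$, each player sends the contribution of their own atoms to within $\tau/4$. They compute the contribution of $\{0,1\}^\ell$ as if its labels were fair coins. The transcript has a fixed length $N=O(K\ell)$.

On $\{0,1\}^\ell$, put $q(w)=(\phi(w,1)-\phi(w,-1))/2$. The answer to $\phi$ is valid whenever the Fourier coefficient satisfies $|\hat q(v)|\le\tau$. Let $h$ be the output restricted to $\{0,1\}^\ell$, and define
$$W=\{v':|\hat q(v')|>\tau\text{ for some query, or }\hat h(v')>1/4\}.$$
By Parseval's identity, $|W|\le K\tau^{-2}+16$, so $n|W|\le2^{\ell-1}$ for large $n$. If $v\notin W$, the run is valid and its loss is at least $\frac12(\frac12-\frac14)=\frac18$. Hence $\Pr[v\in W]\ge1/9$.

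Both players can compute $J=\{j:R_j\in W\}$. The set $W$ is determined by the coins of $U$ and the transcript, and $R$ is independent of those coins. A union bound over transcripts gives
$$\Pr[|J|\ge N+7]\le2^N\cdot2^{-(N+7)}=1/128 .$$
If $|J|<N+7$, Alice sends the indicator vector of $S$ on $J$, and Bob checks for a common element.

This protocol uses $O(K\ell+1)$ bits and never reports a false intersection. It finds a unique intersection with probability at least $1/9-1/128$. A constant number of repetitions solves unique disjointness, so $K=\Omega(n/\ell)$. ∎

### C.2 Proof of Proposition 3.7

The idea is that of ElGamal encryption: the description of the distribution contains the encryption randomness.

Let $\mathbb G$ be a Diffie–Hellman group of superpolynomial prime order $M$, with generator $g$ and elements encoded as $n$-bit strings. For uniform $w\in\mathbb Z_M$, define
$$f_w(z,a,u)=(-1)^{u\cdot\mathrm{enc}(a^w)},\qquad z,u\in\{0,1\}^n,\ a\in\mathbb G .$$
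Let $R_\kappa:\{0,1\}^n\to\mathbb Z_M$ be a pseudorandom function, which exists under the same assumption. With probability $1/2$, $\rho_\kappa$ outputs $(0,g,e_i)$ for a uniform standard basis vector $e_i$. Otherwise it outputs $(z,g^{R_\kappa(z)},u)$ for uniform $z\ne0$ and uniform $u$.

One round of $n$ queries with tolerance $1/(4n)$ reveals $g^w$. Given $\kappa$, the learner computes $a^w=(g^w)^{R_\kappa(z)}$ on the second half of the distribution. Its error is $0$.

Now consider a polynomial-time learner without $\kappa$, whose hypothesis $h$ is efficiently evaluable. Take a test point from the second half. Replacing $R_\kappa$ by a random function changes $\mathbb E[hf_w]$ negligibly. The test value $z$ is new except with negligible probability, so its $a$ is uniform and independent of the training examples. Those examples can be generated from $g^w$ alone.

By the Diffie–Hellman assumption, we may therefore replace $a^w$ in the test label by an independent uniform element $e\in\mathbb G$. Parseval's identity gives
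$$\mathbb E_u\big|\mathbb E_e(-1)^{u\cdot\mathrm{enc}(e)}\big|\le M^{-1/2}.$$
So the correlation on the second half is $o(1)$, and the overall loss is at least $\frac12(\frac12-o(1))$. ∎
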